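\documentclass[a4paper,11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\xx}{\underline{x}}
\newcommand{\dd}{\mathrm{d}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\diag}{diag}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Discrete-time Luenberger observers under backward distinguishability:
a short proof of generic injectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
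This paper deals with the injectivity of the transformation used to build a
Luenberger observer for a nonlinear discrete-time system of dimension $n$. The
system is assumed invertible and backward distinguishable, with inverse
dynamics and output map that are $C^1$ and globally Lipschitz. By a theorem of
Brivadis, Andrieu and Serres, almost every choice of $n+1$ complex eigenvalues
in a suitable disc gives an injective transformation. We give a short,
self-contained proof in which Coron's lemma is replaced by a single contour
integral. The radius of the disc is set by the global Lipschitz constant of the
inverse dynamics. The original statement bounds the derivative only on the set
of states of interest. We show that this is not enough in general, and that it
is enough if that set is backward stable and either bounded, or open and
connected.
\end{abstract}

\section{Introduction}

\subsection{Context}

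In the method of D.~Luenberger \cite{Luenberger}, the measured output drives a
stable linear filter, which tracks a function $T$ of the state. The state can
then be recovered provided $T$ is injective. N.~Kazantzis and C.~Kravaris
\cite{KK} obtained a local version of this construction for analytic
discrete-time systems. For nonlinear continuous-time systems of dimension $n$,
V.~Andrieu and L.~Praly \cite{AP} proved a global result: under backward
distinguishability and suitable growth conditions, $n+1$ generic complex
eigenvalues make $T$ injective. The discrete-time counterpart is the main
theorem of L.~Brivadis, V.~Andrieu and U.~Serres \cite[Theorem~3]{BAS}.

In both papers the difficulty lies in a lemma on the zeros of a family of
holomorphic functions. It is adapted from J.-M.~Coron \cite[Lemma~3.2]{Coron},
proved in the appendix of \cite{AP}, and quoted in \cite{BAS}. The usual
argument differentiates the function until a given zero becomes simple and
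applies the implicit function theorem near that zero. It then extracts a
countable family from these local parametrizations and ends with a count of
dimensions. A variant of the lemma gives $2n+1$ real eigenvalues in continuous
time \cite{BABS}. The related identifiability theorems of \cite{Sontag,APSS}
rest on analytic stratifications. They need analyticity with respect to the
unknown, which is not available here.

We show that the local analysis can be skipped. The sum of the zeros of a
holomorphic function inside a circle is a contour integral, and each isolated
zero is the only zero inside some circle with rational center and radius. So a
countable list of explicit $C^1$ functions, written down in advance, accounts
for all the zeros, whether simple or not. Only the count of dimensions remains.

That count, and the aim of covering the bad eigenvalues by countably many $C^1$
images, come from \cite{Coron,AP}. The integral is classical. It appears in the
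standard proof of the Weierstrass preparation theorem and in the root-finding
method of \cite{DL}, and the regularity of the mean of a cluster of roots is
familiar from perturbation theory \cite[Chapter~II]{Kato}. Our contribution is
to use it in place of Coron's lemma, which to our knowledge has not been done
before.

Section~\ref{secps} fixes the setting. The theorem is proved in
Sections~\ref{secexist} and~\ref{secinj}. Section~\ref{secstable} is a
complement on the admissible disc of eigenvalues, and Section~\ref{secex}
contains two examples. Vectors carry the Euclidean norm $|\cdot|$ and matrices
the operator norm $\|\cdot\|$.

\subsection{Problem statement}\label{secps}

Let $f:\R^n\to\R^n$ and $h:\R^n\to\R^p$. We study the system
\begin{equation}\label{syst}
x_{k+1}=f(x_k),\qquad y_k=h(x_k),
\end{equation}
whose trajectories of interest stay in an arbitrary nonempty set
$\X\subset\R^n$. The hypotheses are those of \cite[Theorem~3]{BAS}.

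\begin{assumption}\label{hypreg}
The map $f$ is a bijection. Both $f^{-1}$ and $h$ are $C^1$ and globally
Lipschitz.
\end{assumption}

\begin{assumption}[Backward distinguishability]\label{hypback}
Any two distinct points $x_1,x_2$ of $\X$ satisfy
$h(f^{-k}(x_1))\neq h(f^{-k}(x_2))$ for some integer $k\geq1$.
\end{assumption}

Set
\begin{equation}\label{defD}
C_2=\sup_{x\in\R^n}\|(f^{-1})'(x)\|,\qquad L=\max\{1,C_2\},\qquad
\DD=\{\lambda\in\C : |\lambda|<1/L\}.
\end{equation}
To $(\lambda_1,\dots,\lambda_{n+1})\in\DD^{n+1}$ we associate
$A=\diag(\lambda_1,\dots,\lambda_{n+1})\otimes I_p$,
$B=(1,\dots,1)^\top\otimes I_p$ and
\begin{equation}\label{defT}
T(x)=\sum_{k=0}^{+\infty}A^kB\,h(f^{-(k+1)}(x))\in\C^{(n+1)p}.
\end{equation}
When the series converges, a shift of the index gives $T(f(x))=AT(x)+Bh(x)$.
Every solution of $\xi_{k+1}=A\xi_k+By_k$ then satisfies $\xi_k-T(x_k)\to0$. If
$\X$ is compact and $T$ is continuous and injective on $\X$, this yields an
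observer. Indeed, a minimizer $\hat x_k$ of $|\xi_k-T(\cdot)|$ over $\X$
satisfies $|T(\hat x_k)-T(x_k)|\leq2|\xi_k-T(x_k)|$, and $T^{-1}$ is uniformly
continuous on $T(\X)$. The problem is therefore to prove that $T$ is injective.

\begin{remark}\label{rmC2}
In \cite[Theorem~3]{BAS}, the supremum defining $C_2$ is printed over $\X$. The
proof given there applies this bound along backward orbits, which may leave
$\X$, and with the printed constant the series \eqref{defT} can diverge
(Section~\ref{seccounter}). The natural corrections are to take the supremum
over $\R^n$ or to ask that $f^{-1}(\X)\subset\X$. The first is treated in
Theorem~\ref{thinj} and the second in Proposition~\ref{propstable}.
\end{remark}

\section{Results and comments}

\subsection{Existence and regularity of the transformation}\label{secexist}

We begin with the routine part. Since $A$ is diagonal,
$T=(T_{\lambda_1},\dots,T_{\lambda_{n+1}})$, where
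\begin{equation}\label{defTl}
T_\lambda(x)=\sum_{k=0}^{+\infty}\lambda^ka_k(x),\qquad a_k=h\circ f^{-(k+1)}.
\end{equation}

\begin{lemma}\label{lemreg}
Under Assumption~\ref{hypreg}, $T_\lambda(x)$ is well defined on
$\R^n\times\DD$ and holomorphic in $\lambda$. Moreover, $T_\lambda(x)$ and
$\partial_\lambda T_\lambda(x)$ are $C^1$ functions of $(x,\lambda)$.
\end{lemma}

\begin{proof}
Let $M$ be a Lipschitz constant of $h$. The chain rule gives
$\|a_k'\|\leq ML^{k+1}$. As $a_{k+1}=a_k\circ f^{-1}$, it follows that
$|a_{k+1}(x)-a_k(x)|\leq ML^{k+1}|f^{-1}(x)-x|$. Summing these increments, we
get
\begin{equation}\label{eqdom}
\sup_K\big(|a_k|+\|a_k'\|\big)=O(\theta^k)
\quad\text{for every compact set $K$ and every $\theta>L$.}
\end{equation}
Hence the series \eqref{defTl} converges uniformly on compact subsets of
$\R^n\times\DD$. So do the series obtained from it by differentiating termwise,
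at most once in $x$ and at most twice in $\lambda$.
\end{proof}

\subsection{Injectivity for almost all eigenvalues}\label{secinj}

Besides Cauchy's formula, we use one elementary fact: if $d<q$, a $C^1$ map
from an open subset of $\R^d$ to $\R^q$ has an image of measure
zero.\footnote{The open set is a countable union of closed cubes, on each of
which the map is Lipschitz. Cutting such a cube into $N^d$ equal cubes covers
its image by $N^d$ balls of radius $O(1/N)$, of total volume $O(N^{d-q})\to0$.}

\begin{theorem}[{\cite[Theorem~3]{BAS}}]\label{thinj}
Suppose that Assumptions~\ref{hypreg} and~\ref{hypback} are satisfied, and
define $\DD$ by \eqref{defD}. For every
$(\lambda_1,\dots,\lambda_{n+1})\in\DD^{n+1}$, formula \eqref{defT} defines a
$C^1$ map $T$ on $\R^n$. This map is injective on $\X$ whenever
$(\lambda_1,\dots,\lambda_{n+1})$ lies outside a set $\RR$ of zero Lebesgue
measure in $\C^{n+1}$.
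\end{theorem}

\begin{proof}
The first claim is contained in Lemma~\ref{lemreg}. For
$\xx=(x_1,x_2)\in\R^{2n}$, let $g_1(\xx,\lambda),\dots,g_p(\xx,\lambda)$ be the
components of $T_\lambda(x_1)-T_\lambda(x_2)$. Call a circle
$\gamma\subset\DD$ \emph{rational} if its radius is in $\Q$ and its center in
$\Q+i\Q$. Let $\FF$ be the countable family of functions
\begin{equation}\label{defsigma}
\sigma(\xx)=\frac1{2\pi i\nu}\oint_\gamma
\lambda\,\frac{\partial_\lambda g_j(\xx,\lambda)}{g_j(\xx,\lambda)}\,\dd\lambda,
\qquad 1\leq j\leq p,\quad \nu\in\{1,2,\dots\},\quad \gamma\text{ rational}.
\end{equation}
The domain of $\sigma$ is the set of $\xx$ such that $g_j(\xx,\cdot)$ has no
zero on $\gamma$. It is open because $\gamma$ is compact, and $\sigma$ is $C^1$
by Lemma~\ref{lemreg} and differentiation under the integral sign. Each
$(\sigma_1,\dots,\sigma_{n+1})\in\FF^{n+1}$ is thus a $C^1$ map from an open
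subset of $\R^{2n}$ to $\C^{n+1}\simeq\R^{2n+2}$. The union $\RR$ of the images
of these countably many maps has measure zero.

Suppose now that $T(x_1)=T(x_2)$ with $x_1\neq x_2$ in $\X$. By
Assumption~\ref{hypback}, one of the power series $g_j(\xx,\cdot)$ has a
nonzero coefficient. Its zeros in $\DD$ are then isolated, and
$\lambda_1,\dots,\lambda_{n+1}$ are among them. Given $\ell$, choose a rational
circle $\gamma$ surrounding $\lambda_\ell$, with no other zero on or inside it.
Write $g_j(\xx,\lambda)=(\lambda-\lambda_\ell)^\nu\psi(\lambda)$, where $\psi$
is holomorphic and has no zero on or inside $\gamma$. By Cauchy's formula, the
function $\sigma_\ell\in\FF$ indexed by $(j,\nu,\gamma)$ satisfies
\[
\sigma_\ell(\xx)=\frac1{2\pi i}\oint_\gamma
\Big(\frac{\lambda}{\lambda-\lambda_\ell}
+\frac{\lambda\psi'(\lambda)}{\nu\psi(\lambda)}\Big)\dd\lambda=\lambda_\ell .
\]
Hence $(\lambda_1,\dots,\lambda_{n+1})
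=(\sigma_1(\xx),\dots,\sigma_{n+1}(\xx))\in\RR$.
\end{proof}

\begin{remark}
The saving comes from not asking $\sigma(\xx)$ to solve an equation for all
$\xx$. It only has to equal the zero under consideration at the one pair under
consideration. Thus no implicit function is constructed, no neighborhood of
$\xx$ is chosen, and no countable subcover is extracted. The multiplicity
enters only through the factor $1/\nu$, so the successive derivatives
$\partial_\lambda^{\nu-1}g_j$ need not be studied. The lemma quoted in
\cite{BAS} also requires an open set of pairs, whereas $\X$ is arbitrary here.
\end{remark}

\begin{remark}
Two further facts can be read from the proof. Both have known continuous-time
analogues, see \cite[Theorem~1]{BM} and \cite{BABS}.
\begin{itemize}
\item The set $\RR$ does not depend on $\X$. Under Assumption~\ref{hypreg}
alone, for eigenvalues in $\DD^{n+1}\setminus\RR$, two points of $\R^n$ have
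the same image by $T$ if and only if they have the same past outputs.
\item Under both assumptions, $(T_{\lambda_1},\dots,T_{\lambda_{2n+1}})$ is
injective on $\X$ for almost every real tuple in $(\DD\cap\R)^{2n+1}$. It
suffices to use the maps
$(\operatorname{Re}\sigma_1,\dots,\operatorname{Re}\sigma_{2n+1})$, which go
from open subsets of $\R^{2n}$ to $\R^{2n+1}$.
\end{itemize}
\end{remark}

\subsection{Backward stable sets}\label{secstable}

We now turn to the constant printed in \cite{BAS}. Case (b) below includes the
variant for compact sets announced in a footnote of that paper. The injectivity
argument is unchanged, and only the estimate \eqref{eqdom} has to be checked.

\begin{proposition}\label{propstable}
Let $f$ be a bijection with $f^{-1}$ and $h$ of class $C^1$. Suppose that
Assumption~\ref{hypback} holds and that $f^{-1}(\X)\subset\X$. Define $L$ and
$\DD$ from $C_2=\sup_{\X}\|(f^{-1})'\|$, and assume one of the following.
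\begin{itemize}
\item[(a)] Assumption~\ref{hypreg} holds, $\X$ is open, and \eqref{defTl}
converges at each point of $\X\times\DD$. The last condition follows from the
others if $\X$ is connected.
\item[(b)] $\X$ is bounded.
\end{itemize}
Then, for almost every $(\lambda_1,\dots,\lambda_{n+1})\in\DD^{n+1}$, the map
$T$ is well defined and injective on $\X$, and is the restriction of a $C^1$
map on an open set containing $\X$.
\end{proposition}

\begin{proof}
Sections~\ref{secexist} and~\ref{secinj} apply to any sequence of $C^1$ maps
$a_k$ that separates the points of $\X$ and satisfies \eqref{eqdom} in an open
set containing $\X$.

(a) Backward orbits stay in $\X$, so $\|a_k'\|\leq ML^{k+1}$ on $\X$. For
$\theta>L$, convergence at $(x,1/\theta)$ gives $|a_k(x)|=O(\theta^k)$, and the
mean value inequality makes this bound locally uniform. So \eqref{eqdom} holds
in $\X$. If $\X$ is connected, join $x$ to $f^{-1}(x)$ by a polygonal path in
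$\X$, of length $s$. Then $|a_{k+1}(x)-a_k(x)|\leq ML^{k+1}s$, which gives the
convergence.

(b) Fix $\theta>L$ and let $V_\varepsilon$ be the open
$\varepsilon$-neighborhood of $\X$. By uniform continuity on bounded sets,
there is $\delta>0$ such that $\|(f^{-1})'\|\leq\theta$ on $V_\delta$. The mean
value inequality gives $f^{-1}(V_\varepsilon)\subset V_{\theta\varepsilon}$ for
$\varepsilon\leq\delta$. Put $\varepsilon_k=\delta\theta^{-(k+1)}$. For
$x\in V_{\varepsilon_k}$, the points $x,f^{-1}(x),\dots,f^{-(k+1)}(x)$ lie in
the bounded set $V_\delta$. Hence $|a_k|=O(1)$ and $\|a_k'\|=O(\theta^k)$
uniformly on $V_{\varepsilon_k}$.

Let $\chi_k$ be the convolution of the indicator of $V_{\varepsilon_k/2}$ with
a standard mollifier of radius $\varepsilon_k/4$. It takes values in $[0,1]$,
equals $1$ on $\X$, has compact support in $V_{\varepsilon_k}$, and satisfies
$\|\chi_k'\|=O(\theta^k)$. The maps $\chi_ka_k$ agree with $a_k$ on $\X$ and
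satisfy \eqref{eqdom} in $\R^n$, with $L$ replaced by the number $\theta$ fixed
above. This proves the claim for eigenvalues of modulus less than $1/\theta$.
Finally, take the union of the exceptional sets over all rational $\theta>L$.
\end{proof}

\section{Examples}\label{secex}

\subsection{Two colliding zeros}

The following linear system shows how \eqref{defsigma} handles a multiple zero.
On $\R^3$, let $f^{-1}(u,v,w)=(v,w,u)$ and $h(u,v,w)=w$. Then $\DD$ is the unit
disc and, for $x_1-x_2=(u,v,w)$,
\[
g_1(\xx,\lambda)=\frac{u+v\lambda+w\lambda^2}{1-\lambda^3}.
\]
For $(u,v,w)=(-t,0,1)$ with $t$ small, the zeros are $\pm\sqrt t$. No $C^1$
function follows either of them through $t=0$. Take $\nu=2$ and
$\gamma=\{|\lambda|=1/2\}$. As long as the numerator has two roots inside
$\gamma$, counted with multiplicity, $\sigma(\xx)$ is their mean $-v/(2w)$.
This function is smooth across the collision, and it equals the zero when the
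zero is double. When the zeros are distinct, they are the values of other
members of $\FF$, with $\nu=1$ and smaller circles.

\subsection{A derivative bound on $\X$ alone is not enough}\label{seccounter}

We justify Remark~\ref{rmC2}. Take $n=p=1$, $\X=(-\infty,0)$, $h(x)=x$ and
\[
f^{-1}(x)=\begin{cases}
x+1&\text{if }x\leq0,\\
x^2+x+1&\text{if }0\leq x\leq1,\\
3x&\text{if }x\geq1.
\end{cases}
\]
Assumptions~\ref{hypreg} and~\ref{hypback} hold, and $\X$ is forward invariant
because $f(x)=x-1$ on $\X$. Since $\sup_\X|(f^{-1})'|=1$, the printed constant
would allow the whole unit disc. However, every backward orbit reaches
$[1,+\infty)$ and is then tripled at each step. So \eqref{defTl} diverges for
$|\lambda|\geq1/3$, and $T$ is undefined for a set of eigenvalues of positive
measure. For this system, the radius $1/3$ given by \eqref{defD} is exactly the
radius of convergence.

\section{Conclusion}

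For backward distinguishable systems with $f^{-1}$ and $h$ of class $C^1$ and
globally Lipschitz, we have derived the injectivity of the Luenberger
transformation, for almost all eigenvalues in $\DD^{n+1}$, from Cauchy's
formula and a count of dimensions. An eigenvalue that fails to separate two
distinguishable states is the value, at that pair, of one of the countably many
integrals \eqref{defsigma}. A pair has $2n$ real coordinates and a tuple of
eigenvalues has $2n+2$, so almost every tuple separates all such pairs.

\end{document}
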